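# Horizon-Free Weak-to-Strong Transfer When the Student's Gains Sufficiently Outweigh Its Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a weak teacher's logit shift to a stronger student is an inexpensive way to reuse reinforcement learning. We ask when the student can inherit the teacher's improvement over a long response. The teacher pair defines a critic, under which each step of the student is a gain or a loss relative to the weak base model. We allow this critic to need an unknown correction of at most a factor $\kappa$. Suppose that, after correction, the gains on each response are at least $16\kappa^{2+2\theta}$ times the losses, for a fixed $\theta\in(0,1]$. We give a decoder that takes $\kappa$ as input and uses polynomially many forward passes in expectation, with no verifier and no training. If the teacher is KL-optimal, the guided student attains the teacher's regularized return up to an additive constant. After a rejection step, it also inherits the teacher's relative reduction in error up to a constant factor. Neither constant depends on the response length. Conversely, when the gain-to-loss ratio is only $\kappa/(40\log\kappa)$, exponentially many forward passes can be necessary.

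## 1 Introduction

Weak-to-strong distillation runs reinforcement learning (RL) on a small model and passes the resulting policy shift to a larger student (Feng et al., 2026; Yu et al., 2026). Yang et al. (2026) observe that the token-level objective has a closed-form optimum that can be sampled with frozen models. They use this policy to compare teachers and to generate fine-tuning data. For a linear-softmax student that covers the shift on fixed prefixes, they prove that gradient descent converges to it.

This leaves open *why a stronger student should inherit the teacher's improvement*. The theory of value-guided sampling gives an answer when the guide approximates the student's own value function (Rohatgi et al., 2025; Golowich et al., 2026a). Here the guide is the weak model's value function, so that assumption says that the two models are about equally capable. In weak-to-strong transfer, the student may be far better overall and still worse at some steps.

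Two kinds of error then occur together. The teacher's critic is slightly wrong at every prefix, and token-level normalization accumulates these errors. The student also takes some steps that really lose value under the critic. Backtracking and particle filtering remove the first kind of error, but they can avoid a costly step indefinitely, even when it pays off later.

We handle both with one decoder, which we call *banded steering*. It multiplies the closed-form policy by a lookahead factor confined to a fixed interval. Inside the interval, the factor cancels the critic's errors. At the ends it saturates, so no step is ever disfavored by more than a constant. The factor is defined by a nonlinear recursion over exponentially many prefixes, yet the resulting policy can be sampled exactly at polynomial cost.

We prove three results.

- **A transfer inequality for every student and teacher pair.** The decoder's sequence-level objective is at least a constant fraction of its expected gains, minus a constant multiple of its expected losses, minus a constant. This holds simultaneously for all corrections of the critic within a factor $\kappa$ (Theorem 1).
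- **Inheritance of return and error reduction.** If the teacher is KL-optimal and gains sufficiently outweigh losses, the student inherits both quantities up to horizon-free constants (Corollary 2). The two models' value functions may differ by an exponential factor.
- **A lower bound.** Our coefficient on losses is $4\kappa^{1+\theta}$. Any polynomial-query decoder with a horizon-free guarantee needs a coefficient of $\Omega(\kappa/\log\kappa)$ (Theorem 3).

## 2 Related Work

**Logit Arithmetic and Weak-to-Strong Distillation.** DExperts, emulated fine-tuning, and proxy-tuning add a small model pair's logit difference to a large model (Liu et al., 2021; Mitchell et al., 2024; Liu et al., 2024). Feng et al. (2026) formulate a sequence-level objective for this signal and optimize a token-level surrogate. Yu et al. (2026) distill the surrogate's closed form, and Yang et al. (2026) sample it directly. We study the sequence-level objective. Our gains and losses are logarithmic versions of the policy advantage of Kakade and Langford (2002). Setlur et al. (2025) show that a weak prover's advantages can improve a stronger policy when the two are suitably aligned.

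**Sampling with Imperfect Value Functions.** The closest guarantees descend from the backtracking walk of Sinclair and Jerrum (1989). Rohatgi et al. (2025) adapt it to language models and show that token-level steering amplifies bounded value errors. Golowich et al. (2026a) analyze particle filters, and Golowich et al. (2026b) prove a nearly quadratic query lower bound. These samplers approximate the exact optimum, provided the guide is accurate uniformly or on average. We drop that requirement and compete with the teacher's return instead.

**Reflected Equations and Branching Simulation.** Our lookahead factor solves a smoothed, multiplicative two-obstacle problem. Penalization, and control of the reflection by a process lying between the obstacles, are ideas from doubly reflected equations (Cvitanić and Karatzas, 1996). Goldberg and Chen (2018) solve one-obstacle problems by nested simulation, in polynomial time for fixed accuracy. Our sampler uses the classical representation of a nonlinear evolution equation by a branching process (Wild, 1951; McKean, 1967), with the width of the interval playing the role of time.

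## 3 Preliminaries

**Closed-Form Steering.** Fix a prompt, a finite vocabulary, and a response length $H$. A response $y$ has prefixes $s_0=\varnothing,s_1,\dots,s_H=y$. Let $\pi_0$ be the student, $\pi_-$ the weak base model, and $\pi_+$ the trained teacher, all with full support. The closed-form policy $q$ and its normalizer $Z$ are defined by

$$
Z(s)\,q(a\mid s)=\pi_0(a\mid s)\,\frac{\pi_+(a\mid s)}{\pi_-(a\mid s)} .
$$

A *query* returns the three next-token distributions at a chosen prefix. Theorem 1 uses only $q$ and $Z$, so it also applies to rescaled or support-gated shifts, with $m$ below defined by the product.

**Sequence-Level Objective.** For a distribution $\rho$ on responses, let

$$
m(y)=\prod_{t=0}^{H-1}Z(s_t)\,q(y_{t+1}\mid s_t)=\frac{\pi_0(y)\,\pi_+(y)}{\pi_-(y)},
\qquad
\Phi(\rho)=\mathbb E_{y\sim\rho}\log\frac{m(y)}{\rho(y)} .
$$

The weights $m$ are unnormalized, and $\Phi$ is the objective of Feng et al. (2026) at unit KL coefficient.

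Write $J(\rho;\nu)=\mathbb E_\rho r-\beta D_{\rm KL}(\rho\,\|\,\nu)$ for the regularized return under a reward $r$. The teacher is *KL-optimal* if $\pi_+(y)\propto\pi_-(y)e^{r(y)/\beta}$. In that case, substitution gives

$$
J(\rho;\pi_0)-J(\pi_+;\pi_-)=\beta\,\Phi(\rho). \tag{1}
$$

**Corrections, Gains, and Losses.** The ratio of prefix probabilities $h(s)=\pi_+(s)/\pi_-(s)$ is the teacher's critic. It is a martingale under the weak base, and for a KL-optimal teacher it is proportional to $\mathbb E_{\pi_-}[e^{r/\beta}\mid s]$. Since $Z(s)=\mathbb E_{a\sim\pi_0}h(sa)/h(s)$, the normalizer exceeds one exactly when the critic prefers the student's next step to the weak base's.

For a positive function $u$ on prefixes, define

$$
\bar u(s)=\sum_a q(a\mid s)u(sa),\qquad
q^u(a\mid s)=\frac{q(a\mid s)u(sa)}{\bar u(s)},
$$

$$
d_u(s)=\log\frac{Z(s)\bar u(s)}{u(s)}=\log\frac{\mathbb E_{a\sim\pi_0}[h(sa)u(sa)]}{h(s)u(s)} .
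$$

Thus $d_u$ is the student's advantage under the corrected critic $hu$. Telescoping gives

$$
\log\frac{m(y)}{q^u(y)}=\sum_{t=0}^{H-1}d_u(s_t)+\log\frac{u(\varnothing)}{u(y)} . \tag{2}
$$

We call $u$ a *$\kappa$-correction* if $\max u\le\kappa\min u$. The *gains* and *losses* of a response are

$$
A_u^+(y)=\sum_{t=0}^{H-1}\max\{d_u(s_t),0\},\qquad
A_u^-(y)=\sum_{t=0}^{H-1}\max\{-d_u(s_t),0\}.
$$

The decoder is given $\kappa$ but has no access to $u$.

## 4 Method

### 4.1 Two Obstacles to Transfer

Both examples use a uniform $q$ on $\{0,1\}$. Lemma A.5 realizes them with three language models.

**Bounded errors defeat the closed form.** This example adapts the delayed critic of Rohatgi et al. (2025). Let $Z(\varnothing)=1$. Let $Z(s)$ be $3/2$ if the last token is 1 and $1/2$ if it is 0. Take $u=Z$ on incomplete prefixes and $u=1$ on responses. This is a 3-correction with $d_u\equiv0$, but $\Phi(q)=-\frac{H-1}{2}\log\frac43$.

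**A costly step defeats resampling.** If the first 1 occurs within $H-2$ tokens, give the prefix ending there $Z=e^{-D}$ and give its children $Z=e^{D'}$. Set $Z=1$ elsewhere. With $u\equiv1$, gains outweigh losses by the arbitrary ratio $D'/D$.

Consider $n$ particles that are extended by $q$ and resampled in proportion to $Z$. From an all-zero population, some particle draws another 0 with probability $1-2^{-n}$. Given this, resampling keeps a particle ending in 1 with probability at most $n^2e^{-D}$. The output therefore begins with $H-2$ zeros with probability at least $1-H(2^{-n}+n^2e^{-D})$. These responses have total weight $2^{-(H-2)}$ under $m$.

### 4.2 Banded Steering

Fix $\kappa\ge1$ and $\theta\in(0,1]$, and set

$$
B=2\kappa^\theta,\qquad L=2\kappa B=4\kappa^{1+\theta},\qquad w=\log(B\sqrt\kappa),\qquad p=\max\Big\{1,\frac{\log 2H}{\log B}\Big\}.
$$

At an incomplete prefix, let $\sigma(s)=1$ if $Z(s)\ge1$ and $\sigma(s)=-1$ otherwise. Let $\mu_0(s)=1-Z(s)^{-\sigma(s)p}\in[0,1)$. For $\tau\ge0$, set $v_\tau=1$ on responses and define $v_\tau$ at incomplete prefixes by backward recursion:

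$$
v_\tau^{-\sigma p}=(1-\mu_0)\,\bar v_\tau^{\,-\sigma p}+\mu_0\,e^{-p\tau}. \tag{3}
$$

Thus $v_\tau(s)$ is a power mean of $\bar v_\tau(s)$ and the endpoint $e^{\sigma(s)\tau}$.

At $\tau=0$ we have $v_\tau\equiv1$, and $q^{v_\tau}$ is the closed form. As $\tau\to\infty$, the recursion becomes $v=Z\bar v$, which gives the sequence-level optimum. Our policy stops at a width independent of $H$:

$$
\pi=q^{v_w}.
$$

### 4.3 Exact Sampling

Define

$$
\mu_\tau(s)=\mu_0(s)\,e^{-p\tau}\,v_\tau(s)^{\sigma(s)p},
$$

and put $\mu_\tau=1$ and $\sigma=0$ on responses. Imagine generating from $q^{v_\tau}$, starting at a prefix $x$, and *marking* each visited prefix $s$ independently with probability $\mu_\tau(s)$. Let $S_\tau(x,\cdot)$ be the law of the first mark, with $x$ itself eligible. Let $T_\tau(x,\cdot)$ be the law of the first mark strictly after $x$.

At $\tau=0$, both laws are sampled by an ordinary closed-form rollout. As $\tau$ grows, a mark tends to disappear when the next mark has a different sign. Algorithm 1 simulates this process without computing $v_\tau$.

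> **Algorithm 1: Banded steering**
>
> **Input:** frozen models $\pi_0,\pi_-,\pi_+$; parameters $p,w$.
>
> Start at $x=\varnothing$. Repeat $x\leftarrow\mathrm{Mark}(T,x,w)$ until $x$ is a response, and return it.
>
> **Procedure** $\mathrm{Mark}(R,x,\tau)$, for $R\in\{S,T\}$. Every call uses fresh randomness.
>
> 1. Draw $z\sim R_0(x,\cdot)$ by rolling out $q$.
> 2. On $[0,\tau]$, draw independent Poisson clocks: a *restart* clock of rate 2 and a *cancel* clock of rate $2(p+1)$. Process their ring times $\tau'$ in increasing order.
> 3. At a restart ring, with probability $\frac{1-\sigma(z)}2$ set $z\leftarrow\mathrm{Mark}(R,x,\tau')$.
> 4. At a cancel ring, if $z$ is incomplete, draw $z'\leftarrow\mathrm{Mark}(S,z,\tau')$. Then, with probability $\frac{p+\sigma(z)}{p+1}\cdot\frac{1-\sigma(z)\sigma(z')}{2}$, set $z\leftarrow\mathrm{Mark}(T,z,\tau')$.
> 5. After the last ring, return $z$.

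### 4.4 Scoring and Rejection without a Verifier

The same procedure scores a response. We have

$$
\ell(y):=\log\frac{m(y)}{\pi(y)}=\sum_{t=0}^{H-1}\big[\log Z(s_t)+\log\bar v_w(s_t)-\log v_w(s_{t+1})\big].
$$

Estimate each $\log v_w(s)$ by averaging $n=\lceil2Hw^2\rceil$ independent copies of $w\,\sigma(\mathrm{Mark}(S,s,\tau))$, with $\tau$ uniform on $[0,w]$. Estimate each $\log\bar v_w(s)$ in the same way, using $T$. Call the resulting score $\hat\ell(y)$.

Given a target $g\in\mathbb R$ and $\delta\in(0,1]$, the *rejection step* draws and scores responses from $\pi$ until

$$
\hat\ell(y)\ge g-(L-1)\log(15/\delta).
$$

We write $\pi'$ for the law of the accepted response.

## 5 Theoretical Justification

Discount the gains and inflate the losses by the factor $L$:

$$
G_u(y)=\frac1L A_u^+(y)-L\,A_u^-(y).
$$

**Theorem 1 (Horizon-free transfer).** *Fix $\kappa\ge1$ and $\theta\in(0,1]$, and let $L=4\kappa^{1+\theta}$. For any $H$ and any full-support $\pi_0,\pi_-,\pi_+$, Algorithm 1 samples exactly from $\pi$. Its expected number of queries is at most*

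$$
Q=2^8\kappa^{15}(2H)^{6+2/\theta}.
$$

*For every $\kappa$-correction $u$, the following hold.*

*(a) $\ \Phi(\pi)\ge\mathbb E_{y\sim\pi}G_u(y)-2L$.*

*(b) If $\pi(G_u\ge g)\ge\delta$, the rejection step with parameters $g,\delta$ uses $O(\delta^{-1}HQ\log^2 2\kappa)$ expected queries, and*

$$
\pi'(y)\le(15/\delta)^L\,e^{-g}\,m(y)\qquad\text{for every response }y .
$$

**Corollary 2 (The student inherits the teacher's improvement).** *Suppose the teacher is KL-optimal for $r$, and some $\kappa$-correction satisfies $A_u^+(y)\ge L^2A_u^-(y)$ on every response. Then*

$$
J(\pi;\pi_0)\ge J(\pi_+;\pi_-)-2\beta L .
$$

*With $g=0$ and $\delta=1$, every nonempty set $\mathcal E$ of responses on which $r$ is constant satisfies*

$$
\frac{\pi'(\mathcal E)}{\pi_0(\mathcal E)}\le 15^L\,\frac{\pi_+(\mathcal E)}{\pi_-(\mathcal E)} .
$$

*Remark (Errors multiply).* For a binary reward, take $\mathcal E$ to be the incorrect responses. Up to the constant, the student's error shrinks by the factor that RL achieved on the weak model. The bound also covers failures that the reward cannot see, such as invalid arguments with a correct final answer. If the student makes these far less often than the weak base, the guided student makes them far less often than the teacher.

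*Remark (Exceeding the teacher, and isolated losses).* Assume again a KL-optimal teacher. If $A_u^+\ge2L^2A_u^-$ on every response, the student's return exceeds the teacher's by at least $\beta(\mathbb E_\pi A_u^+/(2L)-2L)$. If instead each response has at most $k$ losing steps, each of size at most $D$, the shortfall is at most $\beta L(kD+2)$, whatever the length.

*Remark (Relation to accurate critics).* The uniform assumption of earlier work says that $hu$ is the student's own value function for some bounded $u$. This implies $d_u\equiv0$. Theorem 1 places no restriction on $d_u$.

The next result shows that losses must be inflated by a factor nearly linear in $\kappa$.

**Theorem 3 (Lower bound).** *Let $\kappa\ge6$ be an integer, let $k$ be a positive multiple of 6, and let $H=k\kappa/6+1$. Consider any decoder that makes at most $2^{k-2}-1$ expected queries on every model triple with horizon $H$ and vocabulary size $2\kappa$. There are a triple and a $\kappa$-correction $u$ such that every response has*

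$$
A_u^-\le k\log\kappa,\qquad A_u^+\ge k\kappa/40,
$$

*while the decoder's output law $\rho$ has $\Phi(\rho)\le-k\kappa/20+\log2\kappa$.*

Fix $\kappa$ and let $k$ grow. Then no polynomial-query decoder satisfies a horizon-free bound of the form in Theorem 1(a) with a loss coefficient below $\kappa/(20\log\kappa)$. A gain-to-loss ratio of $\kappa/(40\log\kappa)$ also permits a shortfall linear in $H$.

When there are no losses, a one-sided analysis of the Sinclair–Jerrum walk gives much better constants. It is related to the use of flows on trees by Lyons (1990).

**Proposition 4 (No losses).** *If some $\kappa$-correction has $d_u\ge0$ everywhere, a backtracking decoder uses at most $2\kappa H^2$ expected queries and outputs each response $y$ with probability at most $2\kappa\,m(y)$.*

Appendix A contains the proofs.

## 6 Conclusion

A KL-optimal teacher's improvement can be transferred at inference time, up to horizon-free constants, whenever the student's gains sufficiently outweigh its losses under some nearby critic. The student need not be stronger at every step, and its value function need not resemble the teacher's.

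The result has limits. The polynomial in Theorem 1 and the constant $15^L$ are too large for direct use, and we have not tested the hypothesis on trained models. The guarantees concern the decoder's responses, and we do not analyze a student fine-tuned on them. The smallest sufficient gain-to-loss ratio remains open between $\Omega(\kappa/\log\kappa)$ and $O(\kappa^{2+2\theta})$.

## A Proofs for Theoretical Justification

Both parts of Theorem 1 follow from one moment bound. We state it and the lemmas first, then prove the theorem, the lemmas, and the remaining results.

### A.1 Quantitative Transfer Statement

**Proposition A.1 (Moment bound).** *Let $\alpha=1/(L-1)$. For every $\kappa$-correction $u$,*

$$
\mathbb E_{y\sim\pi}\exp\big(\alpha\,[G_u(y)-\ell(y)]\big)\le7 .
$$

### A.2 Supporting Lemmas

For a kernel $R$, write $R\sigma(x)=\sum_zR(x,z)\sigma(z)$.

**Lemma A.2 (Range and advantage).** *Everywhere, $e^{-\tau}\le v_\tau\le e^\tau$. At incomplete prefixes, $0\le\mu_\tau<1$ and*

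$$
d_{v_\tau}=-\frac{\sigma}{p}\log(1-\mu_\tau).
$$

**Lemma A.3 (Evolution in the width).** *We have $\partial_\tau\log v_\tau=S_\tau\sigma$ and $\partial_\tau\log\bar v_\tau=T_\tau\sigma$. Define*

$$
\gamma_\tau(s)=\big(p+\sigma(s)\big)\big(1-\sigma(s)\,S_\tau\sigma(s)\big)
$$

*at incomplete prefixes, and $\gamma_\tau=0$ on responses. For $R\in\{S,T\}$,*

$$
\partial_\tau R_\tau(x,z)=\big[\sigma(z)-R_\tau\sigma(x)-\gamma_\tau(z)\big]R_\tau(x,z)+\sum_{s\text{ incomplete}}R_\tau(x,s)\,\gamma_\tau(s)\,T_\tau(s,z). \tag{4}
$$

**Lemma A.4 (Exactness and cost).** *The call $\mathrm{Mark}(R,x,\tau)$ terminates almost surely and returns a sample from $R_\tau(x,\cdot)$. It uses at most $He^{(4p+6)\tau}$ queries in expectation.*

**Lemma A.5 (Realization).** *Any full-support $q$ and positive $Z$ on a vocabulary $\mathcal V$ are realized by three models on $\mathcal V\times\{0,1\}$, in the following sense. The models ignore earlier auxiliary bits, and a query reveals only $q(\cdot\mid s)$ and $Z(s)$. Their normalizer is $Z$, and their closed form has marginal $q$. In particular, summing their weights over the bits gives the prescribed $m$.*

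### A.3 Proof of the Main Theorem

*Proof of Proposition A.1, Theorem 1, and Corollary 2.*

**A bounded supermartingale.** Write $v=v_w$. Rescaling $u$ does not change $d_u$, so assume $\kappa^{-1/2}\le u\le\kappa^{1/2}$. By Lemma A.2, the ratio $\phi=u/v$ lies in $[2/L,L/2]$. Put $\eta=d_u-d_v$. Then

$$
\mathbb E_{a\sim\pi(\cdot\mid s)}\phi(sa)=\frac{\bar u(s)}{\bar v(s)}=\phi(s)e^{\eta(s)} .
$$

Let $f=L-\phi\in[L/2,L]$ and $\omega=\phi/f\in(0,1]$. Applying $e^x\ge1+x$ twice gives

$$
\mathbb E_{a\sim\pi(\cdot\mid s)}f(sa)\le f(s)-\phi(s)\eta(s)\le f(s)\,e^{-\omega(s)\eta(s)} .
$$

Hence $f(s_t)\exp\big(\sum_{j<t}\omega(s_j)\eta(s_j)\big)$ is a supermartingale under $\pi$. The bounds on $f$ give

$$
\mathbb E_\pi\exp\Big(\sum_{t<H}\omega(s_t)\,[d_u(s_t)-d_v(s_t)]\Big)\le2. \tag{5}
$$

**Removing the weights from $d_v$.** We claim that $(\omega-\alpha)\,d_v\le1/H$ at every incomplete prefix.

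Suppose the left side is positive. The weight $\omega$ increases with $\phi$ and equals $\alpha$ at $\phi=1$. By Lemma A.2, $d_v$ has sign $\sigma$. Therefore $\phi^\sigma>1$, that is, $v^\sigma<u^\sigma\le\sqrt\kappa$. It follows that

$$
\mu_w\le(e^{-w}\sqrt\kappa)^p=B^{-p}\le\frac1{2H}.
$$

Lemma A.2 and $p\ge1$ now give $|d_v|\le1/H$. Since $|\omega-\alpha|\le1$, the claim follows.

By (2) and $v(y)=1$, we have $\sum_td_v(s_t)=\ell(y)-\log v(\varnothing)\le\ell(y)+w$. Consequently,

$$
\sum_t\omega(s_t)d_v(s_t)\le\alpha\,\ell(y)+\alpha w+1. \tag{6}
$$

**Bounding the weights on $d_u$.** The ratio $\omega/\alpha=(L-1)\phi/(L-\phi)$ is at most $L-1$. It is at least $2(L-1)/L^2\ge1/L$. Hence

$$
\sum_t\omega(s_t)d_u(s_t)\ge\alpha\,G_u(y). \tag{7}
$$

Since $L\ge4$ and $w\le\log(L/2)\le L/(2e)$, we have $\alpha w\le2/(3e)<1/4$. Substituting (6) and (7) into (5) bounds the moment by $2e^{5/4}<7$. This proves Proposition A.1.

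**Part (a).** Jensen's inequality gives $\mathbb E_\pi G_u-\Phi(\pi)\le(L-1)\log7\le2L$.

**Sampling.** Along a response drawn from $\pi$, the successive marks after the root form a Markov chain with kernel $T_w$. The last mark is the response itself. By Lemma A.4, Algorithm 1 simulates this chain exactly, using at most $H$ top-level calls.

We have $p\le1+\log(2H)/\log B$, $\ w/\log B\le1+1/(2\theta)$, and $e^w\le2\kappa^{3/2}$. The expected number of queries is therefore at most

$$
H^2e^{(4p+6)w}\le H^2e^{10w}(2H)^{4+2/\theta}\le Q .
$$

**Part (b).** Since $v_0\equiv1$, Lemma A.3 gives

$$
\log v_w=\int_0^wS_\tau\sigma\,d\tau,\qquad \log\bar v_w=\int_0^wT_\tau\sigma\,d\tau .
$$

Thus $\hat\ell(y)$ is unbiased for $\ell(y)$. Given $y$, its random part is a sum of $2Hn$ independent variables in $[-w/n,w/n]$. Hoeffding's lemma yields, for all real $x$,

$$
\mathbb E\big[e^{x(\hat\ell-\ell)}\mid y\big]\le e^{x^2Hw^2/n}\le e^{x^2/2}. \tag{8}
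$$

Let $c=(L-1)\log(15/\delta)$. By Markov's inequality, Proposition A.1, (8), and $\alpha\le1/3$,

$$
\Pr\big(G_u\ge g,\ \hat\ell<g-c\big)\le\mathbb E\,e^{\alpha(G_u-\hat\ell-c)}\le7e^{1/18}\cdot\frac{\delta}{15}<\frac\delta2 .
$$

Each trial is therefore accepted with probability at least $\delta/2$. A trial costs at most $(2n+1)Q$ expected queries, so Wald's identity gives the stated cost.

By Markov's inequality and (8), a given $y$ is accepted with probability at most $e^{1/2+c-g}\,m(y)/\pi(y)$. Hence

$$
\pi'(y)\le\frac{2e^{1/2}}{\delta}\Big(\frac{15}\delta\Big)^{L-1}e^{-g}\,m(y)\le\Big(\frac{15}\delta\Big)^{L}e^{-g}\,m(y).
$$

**The corollary.** Its hypothesis says that $G_u\ge0$ on every response. Part (a) and (1) give the bound on the return. If $r$ is constant on $\mathcal E$, so is $\pi_+/\pi_-$, and therefore $m(\mathcal E)=\pi_0(\mathcal E)\pi_+(\mathcal E)/\pi_-(\mathcal E)$. Summing part (b) over $\mathcal E$ completes the proof. ∎

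### A.4 Proofs of the Supporting Lemmas

*Proof of Lemma A.2.* By (3), $v_\tau(s)$ lies between $\bar v_\tau(s)$ and $e^{\sigma(s)\tau}$. The range follows by backward induction. Next, multiply (3) by $v_\tau^{\sigma p}$ and use $1-\mu_0=Z^{-\sigma p}$. This gives

$$
1-\mu_\tau=(1-\mu_0)(v_\tau/\bar v_\tau)^{\sigma p}=e^{-\sigma p\,d_{v_\tau}}, \tag{9}
$$

which proves the remaining claims. ∎

*Proof of Lemma A.3.* Drop the subscript $\tau$, and let $\xi=\partial_\tau\log v$ and $\bar\xi=\partial_\tau\log\bar v$. Differentiating (3) and the definition of $\bar v$ gives

$$
\xi=\mu\sigma+(1-\mu)\bar\xi,\qquad \bar\xi(s)=\sum_aq^v(a\mid s)\,\xi(sa), \tag{10}
$$

with $\xi=0$ on responses. These are the recursions for the expected sign of the first mark. Hence $\xi=S\sigma$ and $\bar\xi=T\sigma$.

Let $F=(1-\mu)v/\bar v$ at incomplete prefixes. Write $\prec$ for the strict prefix order, and $q(z\mid x)$ for the probability of extending $x$ to $z$ under $q$. Multiplying probabilities along the path gives

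$$
S(x,z)=q(z\mid x)\,\frac{\mu(z)v(z)}{v(x)}\prod_{x\preceq s\prec z}F(s),
\qquad
T(x,z)=q(z\mid x)\,\frac{\mu(z)v(z)}{\bar v(x)}\prod_{x\prec s\prec z}F(s).
$$

We differentiate the three kinds of factor.

*Starting point.* The denominator contributes $-R\sigma(x)\,R(x,z)$.

*End point.* At an incomplete $z$, we have $\mu v=\mu_0e^{-p\tau}v^{\sigma p+1}$. Therefore

$$
\partial_\tau(\mu v)=\big[-p+(\sigma p+1)\xi\big]\mu v=(\sigma-\gamma)\,\mu v .
$$

The identity $\partial_\tau(\mu v)=(\sigma-\gamma)\mu v$ also holds on responses, where both sides vanish.

*Intermediate prefixes.* By (9), $F=(1-\mu_0)(v/\bar v)^{\sigma p+1}$. By (10), $(1-\mu)(\xi-\bar\xi)=\mu(\sigma-\xi)$. Hence

$$
\partial_\tau\log F=(\sigma p+1)(\xi-\bar\xi)=\frac{\mu}{1-\mu}\,\gamma .
$$

For each $s$ appearing in the product, the Markov property gives

$$
R(x,z)\,\frac{\mu(s)}{1-\mu(s)}=R(x,s)\,T(s,z).
$$

For every other $s$, the right side is zero. Adding the three contributions proves (4). ∎

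*Proof of Lemma A.4.* **Cost.** A restart ring makes at most one recursive call, and a cancel ring makes at most two. Draw the clocks of all potential calls in advance. A call with parameter $\tau$ then has potential children with parameters in $[0,\tau]$, at total intensity $2+4(p+1)=4p+6$.

By induction, the expected number of potential calls at depth $j$ is $((4p+6)\tau)^j/j!$. The expected total is $e^{(4p+6)\tau}$, so the recursion is finite almost surely. Each call makes one rollout of at most $H$ queries.

**Exactness.** Let $\widetilde R_\tau(x,\cdot)$ be the output law. Within one call, $z$ evolves as a Markov jump process with bounded rates, because recursive calls use fresh randomness. Its law at time $\tau'$ is $\widetilde R_{\tau'}(x,\cdot)$, since stopping then is the same as calling the procedure with parameter $\tau'$.

A restart leaves $z$ at rate $1-\sigma(z)$ and lands according to $\widetilde R(x,\cdot)$. Its net contribution to the forward equation is

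$$
-\big(1-\sigma(z)\big)\widetilde R(x,z)+\big(1-\widetilde R\sigma(x)\big)\widetilde R(x,z)=\big[\sigma(z)-\widetilde R\sigma(x)\big]\widetilde R(x,z).
$$

A cancellation leaves an incomplete $z$ at rate $(p+\sigma(z))(1-\sigma(z)\widetilde S\sigma(z))$ and lands according to $\widetilde T(z,\cdot)$.

Thus $(\widetilde S,\widetilde T)$ satisfies the integral form of (4), with initial value $(S_0,T_0)$. This is a finite system with a polynomial right side, which is Lipschitz on probability kernels. Its solution is unique by Grönwall's inequality, so $\widetilde S=S$ and $\widetilde T=T$. ∎

*Proof of Lemma A.5.* All three models draw the token from $q(\cdot\mid s)$ and draw the bit independently. Choose $x\in(0,\tfrac12]$ with $4x(1-x)=\min\{Z(s),1/Z(s)\}$.

If $Z(s)\ge1$, give $\pi_0$ and $\pi_+$ a fair bit, and give $\pi_-$ the bit law $(x,1-x)$. The normalizer is $1/(4x(1-x))=Z(s)$.

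If $Z(s)<1$, give $\pi_-$ a fair bit, $\pi_0$ the law $(x,1-x)$, and $\pi_+$ the law $(1-x,x)$. The normalizer is $4x(1-x)=Z(s)$.

In both cases the closed form is the product of $q$ and a law on the bit. ∎

### A.5 Proof of the Lower Bound

*Proof of Theorem 3.* We specify $q$ and $Z$ and apply Lemma A.5.

**Construction.** Let $q$ be uniform on $\kappa$ tokens. Put

$$
n=H-1=\frac{k\kappa}{6},\qquad c=\frac{\kappa}{2\kappa-1},\qquad b=\frac{k\kappa}{40}+\log\kappa .
$$

At each prefix of length less than $n$, choose one *secret* next token, uniformly and independently. Let $N(s)$ count the secret tokens used in $s$. Define

$$
Z(s)=\begin{cases}c,&|s|<n,\ N(s)<k,\\ 1,&|s|<n,\ N(s)\ge k,\\ e^{b},&|s|=n.\end{cases}
$$

Let $u(s)=\kappa$ if the last token of $s$ is secret and $N(s)\le k$. Let $u(s)=1$ otherwise.

**Gains and losses.** Suppose $|s|<n$. If $N(s)<k$, then $\bar u(s)=1/c$. Otherwise $\bar u(s)=1$. In both cases $d_u(s)=-\log u(s)$. At length $n$, we have $d_u(s)=b-\log u(s)\ge k\kappa/40$. A response has at most $k$ prefixes with $u=\kappa$, so the stated bounds on $A_u^\pm$ hold.

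**The decoder rarely finds $k$ secrets.** A fixed prefix has $N\ge k$ with probability at most

$$
\binom nk\kappa^{-k}\le(e/6)^k\le2^{-k}.
$$

Run the decoder on the reference triple that has $Z=c$ at all lengths below $n$ and $Z=e^b$ at length $n$. Its queries and output are independent of the secrets, and their expected number is at most $2^{k-2}$. With probability at least $3/4$, all of them have $N<k$. On that event, the run on the true triple is identical.

Hence some choice of secrets gives $\rho(U)\ge3/4$, where $U=\{y:N(y)<k\}$.

**The objective.** We have $m(U)\le c^ne^b$ and $m(U^c)\le e^b$. Also $\log(1/c)\ge\log(11/6)>0.6$. The log-sum inequality gives

$$
\Phi(\rho)\le b-\tfrac34\,n\log(1/c)+\log2\le-\frac{k\kappa}{20}+\log2\kappa .\qquad∎
$$

### A.6 Backtracking without Losses

*Proof of Proposition 4.* Define a procedure $\mathrm{Extend}(s)$. At a response, it succeeds with probability $1/H$ and returns that response. At an incomplete prefix, it makes one query and repeats the following step. With probability $1/(1+Z(s))$, it fails. Otherwise it draws $a\sim q(\cdot\mid s)$, calls $\mathrm{Extend}(sa)$, and returns the result if that call succeeds. The decoder repeats $\mathrm{Extend}(\varnothing)$ until it succeeds.

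Let $\psi(s)$ be the success probability, $C(s)$ the expected number of queries, and $P_s(y)$ the probability of returning $y$. For $y$ extending $sa$, conditioning on the first step gives

$$
\psi=\frac{Z\bar\psi}{1+Z\bar\psi},\qquad
C=1+\frac{Z\bar C}{1+Z\bar\psi},\qquad
P_s(y)=\frac{Z(s)\,q(a\mid s)\,P_{sa}(y)}{1+Z(s)\bar\psi(s)} .
$$

Scale $u$ to lie in $[1/\kappa,1]$. We claim that $\psi\ge u/(H+j)$ when $j$ tokens remain. This holds for $j=0$. If it holds at the children of a prefix, then $Z\bar u\ge u$ gives

$$
\psi\ge \frac{u}{H+j+u}\ge \frac{u}{H+j+1}
$$

at that prefix. In particular, $\psi\ge1/(2\kappa H)$ everywhere.

The third identity gives $P_\varnothing(y)\le m(y)/H$. The output probability $P_\varnothing(y)/\psi(\varnothing)$ is therefore at most $2\kappa\,m(y)$.

The first two identities give $C/\psi=1/\psi+\bar C/\bar\psi$, and $C=0$ on responses. By induction, the expected total cost $C(\varnothing)/\psi(\varnothing)$ is at most $2\kappa H^2$. ∎
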